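# The Cost of a Moving Coupling Point in Bilateral Boundary Control of a Diffusion-ODE Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat equation with diffusivity $\varepsilon$, actuated at both ends, drives a stabilizable linear ODE through its value at an interior point. We let this point move, and reveal its position to the controller only as the motion unfolds. For every uniformly equicontinuous family of motions, one linear sampled-state feedback, scheduled on the measured position, stabilizes the cascade exponentially in $L^2\times\mathbb R^n$. Suppose that the ODE has an eigenvalue with positive real part, $\varepsilon$ is small, and the speed is at most $V$. Then, at a fixed attainable decay rate, the logarithm of the least overshoot over all causal controllers, linear or not, is comparable to

$$\frac1{\sqrt\varepsilon}+\frac1{\varepsilon\log(1+\sqrt\varepsilon/V)},$$

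uniformly in $V\ge0$. A corresponding law holds for Hölder motions. If the unstable eigenvalue is nonreal and $\varepsilon$ is small, we also construct a periodic measurable motion under which the cascade cannot be stabilized, even when the motion is known in advance.

## 1 Preliminaries

### 1.1 Introduction

Thermal and chemical processes are often actuated through a diffusive medium, and the place where the medium meets the process need not be at rest. A melting front is one example (Koga and Krstic, 2020). Diffusion has infinite propagation speed, so one may hope that a controller can keep up with any motion of that place. This paper determines when it can, and at what cost, for a linear cascade.

The compensation of diffusive actuator dynamics by backstepping is due to Krstic (2009). Coupling at an interior point was treated with one boundary input by Zhou et al. (2017), and by forwarding, for marginally stable ODEs, by Marx et al. (2021). Bilateral designs were developed by Vazquez and Krstic (2016), Chen et al. (2019b), and Kerschbaum and Deutscher (2021). Our starting point is Chen et al. (2019a), who fold the domain about an arbitrary interior coupling point to obtain exponential stability with an unspecified overshoot constant. That point is fixed and known beforehand.

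Time variation has been studied in neighboring problems. Bi et al. (2026) allow coefficients that are analytic in time, with the coupling at a fixed boundary. Apraiz et al. (2026) use boundary inputs to track the solution at prescribed, possibly moving, points. We are not aware of an earlier result, positive or negative, for this cascade when the future motion of the coupling point is unknown.

We show that the fixed point can be replaced by any uniformly equicontinuous family of motions, measured in real time. For exponentially unstable ODEs and small $\varepsilon$, we find the order of the optimal log-overshoot in every Hölder class (Theorem 3). For a speed limit $V$ it is as follows.

| Speed limit | Order of the optimal log-overshoot |
|---|---|
| $0\le V\le e^{-1/\sqrt\varepsilon}$ | $\varepsilon^{-1/2}$ |
| $V=\varepsilon^k$, with $k>1/2$ fixed | $1/(\varepsilon\log(1/\varepsilon))$ |
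| $V\ge\sqrt\varepsilon$ | $V\varepsilon^{-3/2}$ |

Thus a perfectly measured drift, as slow as any fixed power of $\varepsilon$, nearly squares the exponent of the fixed-point problem. The extension fails for merely measurable motions: a nonreal unstable mode can then be made unstabilizable when $\varepsilon$ is small (Theorem 7).

Several ingredients are borrowed. The design uses the sideways power series for the heat equation (Jones, 1977; Laroche et al., 2000; Martin et al., 2014) and the infinite convolution in Hörmander (1983, Theorem 1.3.5). That acting across a distance $L$ in time $\tau$ costs $e^{cL^2/\tau}$ is familiar from Güichal (1985) and Miller (2004). Martingale multipliers for a causality constraint go back to Rockafellar and Wets (1976). The example uses the Baire category method of Cellina (1980), in the form found in De Lellis and Székelyhidi (2009). The new steps are the continual refolding about the measured position, and the weighted random motions that turn the reaction time of any controller into a lower bound.

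Section 2 states the problem. Section 3 gives the design and the main result. Section 4 proves the lower bound, Section 5 constructs the example, and Section 6 concludes.

### 1.2 Notation

Euclidean and induced matrix norms are written $|\cdot|$, and $\|(u,Z)\|^2=\|u\|_2^2+|Z|^2$. For a complex measure $\nu$, we write $\nu(\varphi)=\int\varphi\,d\nu$, and $\|\nu\|$ is its total variation. The heat kernel is $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. In Sections 3 and 4, the positive constants $c,C$ depend only on the data $A,B,\Gamma_0,\mu,\alpha$ introduced below.

## 2 Model and problem formulation

The plant is

$$
\begin{aligned}
\partial_tu(y,t)&=\varepsilon\,\partial_y^2u(y,t),\qquad -1<y<1,\\
\dot Z(t)&=AZ(t)+Bu(y_0(t),t),\\
u(-1,t)&=\mathcal U_1(t),\qquad u(1,t)=\mathcal U_2(t),
\end{aligned}\tag{1}
$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^n$, and a path $y_0:[0,\infty)\to(-1,1)$. The initial state is $X_0=(u_0,Z_0)\in L^2\times\mathbb R^n$, and inputs are locally bounded. Then $u$ is continuous in time with values in $L^2$ and smooth in the interior. Also $\|u(t)\|_\infty$ is locally integrable, so (1) makes sense for every measurable path.

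**Assumption 1.** A rate $\mu>0$ and a row vector $\Gamma_0$ are given such that $A_0+\mu I$ is Hurwitz, where $A_0=A+B\Gamma_0$.

Such a $\Gamma_0$ exists for small $\mu$ if $(A,B)$ is stabilizable, and for every $\mu$ if it is controllable. The next assumption is used only for the negative results.

**Assumption 2.** The matrix $A$ has an eigenvalue $\lambda$ with $\sigma:=\operatorname{Re}\lambda>0$.

A *causal controller* for a family of continuous paths assigns inputs to each initial state and each path. For fixed $X_0$, the inputs are jointly Borel in the path and time, and paths that agree on $[0,t]$ receive the same inputs on $[0,t]$. This allows nonlinear, dynamic and time-varying feedback of $u$, $Z$ and $y_0$. The *overshoot* of the controller is the least $\Pi$ such that

$$\|(u(t),Z(t))\|\le\Pi e^{-\mu t}\|X_0\|\tag{2}$$

for all $t\ge0$, all $X_0$, and all paths of the family. For $\alpha\in(0,1]$ and $V\ge0$, let $\Pi_*(\varepsilon,V)$ be the infimum of the overshoot over causal controllers for the family

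$$|y_0(t)-y_0(s)|\le V|t-s|^\alpha .$$

The proofs use the scaled quantities

$$x=\frac y{\sqrt\varepsilon},\quad \xi=\frac{y_0}{\sqrt\varepsilon},\quad L=\frac1{\sqrt\varepsilon},\quad W=\frac V{\sqrt\varepsilon},\quad \tau_*=\log(1+W^{-1/\alpha}),$$

with $\tau_*=\infty$ if $W=0$. The PDE becomes $\partial_tu=\partial_x^2u$ on $(-L,L)$, and the path constraint becomes

$$|\xi(t)-\xi(s)|\le W|t-s|^\alpha.\tag{3}$$

Scaling changes an overshoot by a factor of at most $\max(L,1/L)^{1/2}$, which will be negligible.

Let $S(t)$ be the Dirichlet heat semigroup on $(-L,L)$. Its kernel lies between $0$ and $G_t$, and it acts by convolving the odd periodic extension with $G_t$. Since $\|\partial_tG_t\|_1\le1/t$, we have

$$
\|S(t)\phi\|_\infty\le\min\Big\{\|\phi\|_\infty,\ \frac{\|\phi\|_2}{t^{1/4}},\ \frac{\|\phi\|_1}{\sqrt{4\pi t}}\Big\},\qquad
\|\partial_t^iS(t)\phi\|_\infty\le\Big(\frac it\Big)^i\|\phi\|_\infty.\tag{4}
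$$

## 3 State-feedback design

The two boundary inputs can imitate a source spread over the whole domain, except for a narrow window around the coupling point. The imitation creates large transients, but they vanish inside the window and end before the point can leave it.

### 3.1 Folding operator $\mathcal K_p$

Fix a duration $\tau>0$ and a window half-width $\beta>0$. Put

$$N=\lceil 64L^2/\tau+|A|\tau\rceil,\qquad R=\frac8{\tau N},\qquad a_j=\frac{\tau N}{4\max(j,N)^2}\quad(j\ge1).$$

Then $\sum a_j\le\tau/2$. Let $f$ be the probability density of $\tau/2+\sum a_j\eta_j$, where the $\eta_j$ are independent and uniform on $[0,1]$. It is supported in $[\tau/2,\tau]$. Differentiating each of the first $j$ convolution factors once gives

$$\|f^{(j)}\|_\infty\le\frac{2^j}{a_1\cdots a_{j+1}}\le e^{2N}R^{j+1}(j+1)!^2,\tag{5}$$

because $\prod_{i\le m}\max(i,N)\le e^Nm!$. In particular $f$ is smooth.

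For $p\in(-L,L)$, let $\chi_p$ be the indicator of $\{|x-p|>\beta\}$. Define an operator that integrates outward from $p$ in both directions:

$$(\mathcal K_p\psi)(x,t)=\sum_{j\ge0}\int_p^x\frac{(x-x')^{2j+1}}{(2j+1)!}\,\chi_p(x')\,\partial_t^j\psi(x',t)\,dx'.$$

**Lemma 1.** Let $\psi=f(t)S(t)\phi$ with $\|\phi\|_\infty\le1$, or let $\psi=f(t)$. Then $\mathcal K_p\psi$ is continuous on $[-L,L]\times\mathbb R$, and

$$|\mathcal K_p\psi|\le2e^{3N},\qquad(\partial_t-\partial_x^2)\mathcal K_p\psi=-\chi_p\psi .$$

Moreover, $\mathcal K_p\psi$ vanishes if $|x-p|\le\beta$ or $t\notin[\tau/2,\tau]$.

*Proof.* For $t\ge\tau/2$, (4) gives

$$\|\partial_t^iS(t)\phi\|_\infty\le(2e/\tau)^i\,i!\le R^iN^i\,i!\le e^NR^i\,i!^2.$$

With (5) and Leibniz's rule, we obtain in both cases

$$\|\partial_t^j\psi\|_\infty\le(j+1)\,e^{3N}R^{j+1}(j+1)!^2 .$$

Since $(j+1)!^2\le(2j+2)!$ and $4L^2R\le1/2$, the $j$-th term of the series is at most $e^{3N}(j+1)2^{-j-1}$. These bounds sum to $2e^{3N}$. The series for $\partial_t\mathcal K_p\psi$ and $\partial_x^2\mathcal K_p\psi$ converge uniformly in the same way, and termwise differentiation gives $\partial_x^2\mathcal K_p\psi=\chi_p\psi+\partial_t\mathcal K_p\psi$. The vanishing is immediate from the definition. ∎

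### 3.2 Target trajectory and control law

The inputs are zero during the first unit of time, after which $u$ is bounded. The controller then works in cycles of length $T=T_0+\tau+1$, with $T_0$ chosen below. We describe one cycle, resetting the clock to zero and denoting its initial state by $(\phi,Z_0)$.

The matrix

$$P=\int f(s)e^{-As}\,ds=e^{-A\tau/2}\prod_{j\ge1}\int_0^1e^{-a_jsA}\,ds$$

commutes with $A$, and $|P|\le e^{|A|\tau}$. The $j$-th factor of the product is within $a_j|A|\le1/4$ of the identity, so its inverse has norm at most $e^{2a_j|A|}$. Hence $P$ is invertible and $|P^{-1}|\le e^{2|A|\tau}$.

Define

$$g_0(s)=\Gamma_0e^{A_0s}P^{-1}Z_0\,\mathbf 1_{[0,T_0)}(s),\qquad g=f*g_0 .$$

The derivative $dg_0$, including its two jumps, is a measure on $[0,T_0]$ with $\|dg_0\|\le Ce^{2|A|\tau}|Z_0|$. If the ODE received the input $g$, its state at time $T$ would be

$$e^{AT}P\Big(P^{-1}Z_0+\int_0^{T_0}e^{-As}Bg_0(s)\,ds\Big)=e^{A(\tau+1)}Pe^{A_0T_0}P^{-1}Z_0.\tag{6}$$

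Assumption 1 gives $|e^{A_0s}|\le Ce^{-\mu's}$ for some $\mu'>\mu$. We can therefore fix $T_0=C(1+\tau)$ so that (6) has norm at most $\frac12e^{-\mu T}|Z_0|$.

The target trajectory for the PDE, and the correction that accompanies it, are

$$
\begin{aligned}
w(x,t)&=\Big(1-\int_0^tf\Big)(S(t)\phi)(x)+g(t),\\
r(x,t)&=-\mathcal K_{\xi(0)}[fS\phi](x,t)+\int\mathcal K_{\xi(s)}[f](x,t-s)\,dg_0(s).
\end{aligned}
$$

The control law is

$$\mathcal U_1(t)=g(t)+r(-L,t),\qquad\mathcal U_2(t)=g(t)+r(L,t).\tag{7}$$

It is linear in the sampled state. It is causal, because $r(\cdot,t)$ involves only positions $\xi(s)$ with $s\le t-\tau/2$.

### 3.3 Stability of the closed loop

**Lemma 2.** Under Assumption 1 there is a constant $K>0$, depending only on $A,B,\Gamma_0,\mu$, with the following property. Let $L,\tau>0$ and $\beta=e^{-K(1+\tau)}$. On the family of continuous paths satisfying

$$|\xi(t)-\xi(s)|\le\beta\quad\text{whenever }|t-s|\le\tau,\tag{8}$$

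the controller (7) has overshoot at most $\exp\big(C(1+\tau+L^2/\tau)\big)$.

*Proof.* The function $w+r$ has initial value $\phi$ and boundary values (7), and it vanishes at time $T$. Since $\dot g(t)=\int f(t-s)\,dg_0(s)$, Lemma 1 gives $(\partial_t-\partial_x^2)(w+r)=\Psi$, where

$$\Psi=-(1-\chi_{\xi(0)})\,fS\phi+\int(1-\chi_{\xi(s)})\,f(t-s)\,dg_0(s).$$

Thus $u=w+r-v$, with $v(t)=\int_0^tS(t-s)\Psi(s)\,ds$. Each window has length at most $2\beta$, and $\Psi=0$ on $[T-1,T]$. So (4) yields

$$\|v(T)\|_\infty+\int_0^T\|v(t)\|_\infty\,dt\le2\beta\,(1+\sqrt T)\,(\|\phi\|_\infty+\|dg_0\|).\tag{9}$$

By (8) and Lemma 1, $r(\xi(t),t)=0$ for every $t$. Consequently

$$|u(\xi(t),t)-g(t)|\le\|\phi\|_\infty\mathbf 1_{[0,\tau]}(t)+\|v(t)\|_\infty .$$

Set

$$\mathcal N(t)=|Z(t)|+\Lambda\|u(t)\|_\infty,\qquad\Lambda=1+2|B|\tau e^{(|A|+\mu)T}.$$

Combining the input estimate with (6), (9) and $u(T)=-v(T)$, we find

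$$\mathcal N(T)\le\big(\tfrac12e^{-\mu T}+\beta e^{C(1+\tau)}\big)\mathcal N(0).$$

For $K$ large enough, this is at most $e^{-\mu T}\mathcal N(0)$.

During the cycle, Lemma 1 bounds the inputs by $e^{3N+C(1+\tau)}\mathcal N(0)$. The maximum principle and the ODE give a bound of the same form for $\|u\|_\infty$ and $|Z|$. In the initial unit of time, (4) keeps the state norm below $C\|X_0\|$ and gives $\mathcal N\le C\Lambda\|X_0\|$ at its end. Finally, $\|u\|_2\le\sqrt{2L}\,\|u\|_\infty$ and $2L\le\tau+L^2/\tau$. Iterating over cycles proves the claim. ∎

### 3.4 Main result: the optimal overshoot

**Theorem 3.** Let Assumption 1 hold.

(i) For every $\varepsilon>0$ and every uniformly equicontinuous family of paths, a controller of the form (7) achieves (2) with finite overshoot.

(ii) Let Assumption 2 hold as well, and fix $\alpha\in(0,1]$. There are $\varepsilon_0,c,C>0$, depending only on $A,B,\Gamma_0,\mu,\alpha$, such that for all $0<\varepsilon\le\varepsilon_0$ and $V\ge0$,

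$$c\,\mathcal H\le\log\Pi_*(\varepsilon,V)\le C\,\mathcal H,\qquad
\mathcal H=\frac1{\sqrt\varepsilon}+\frac1{\varepsilon\log\big(1+(\sqrt\varepsilon/V)^{1/\alpha}\big)}.$$

The second term of $\mathcal H$ is zero when $V=0$. The upper bound is achieved by (7).

*Proof of (i) and of the upper bound.* For (i), choose $\tau\le1$ so small that no scaled path moves more than $e^{-2K}$ in time $\tau$, and apply Lemma 2.

For (ii), note that $\mathcal H=L+L^2/\tau_*$. With $K'=K/\alpha$, condition (8) follows from (3) if

$$\tau e^{K'(1+\tau)}\le W^{-1/\alpha}=e^{\tau_*}-1 .$$

Since $e^s-1\ge se^{s/2}$ for $s\ge0$, this holds for $\tau\le c_1\tau_*$, where $c_1=\min\{e^{-K'},1/(2K')\}$. Take $\tau=\min\{c_1\tau_*,L\}$. Then $1+\tau+L^2/\tau\le C\mathcal H$ whenever $L\ge1$. ∎

The lower bound is proved in Section 4.

**Remark.** The lower bound needs some restriction on $\varepsilon$. Choose $h$ so small that $F=e^{Ah}+\int_0^he^{As}B\Gamma_0\,ds$ has spectral radius below $e^{-\mu h}$. Apply $\mathcal U_1=\mathcal U_2=\Gamma_0Z(kh)$ on $[kh,(k+1)h)$. In the original variables, the heat semigroup maps $L^2$ to $L^\infty$ with norm at most $(\varepsilon t)^{-1/4}$. The one-step map is therefore within $O(\varepsilon^{-1/4})$ of $(u,Z)\mapsto(\Gamma_0Z,FZ)$, uniformly over measurable paths. The latter map has norm below $e^{-\mu h}$ in an equivalent norm. Hence, for each sufficiently large $\varepsilon$, $\Pi_*(\varepsilon,V)$ is bounded in $V$.

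## 4 Lower bound for all causal controllers

Let $L\ge1$ and $\mathcal I=[-L/4,L/4]$. Choose a unit row vector $q$ with $qA=\lambda q$, and a real unit vector $Z_0$ with $|qZ_0|\ge1/2$. Run any causal controller with overshoot $\Pi$ from the state $(0,Z_0)$, and extend $u$ by zero to $t<0$. We use only the bounds $\|u(t)\|_2,|Z(t)|\le\Pi$ and the identity

$$e^{-\lambda T}qZ(T)=qZ_0+qB\int_0^Te^{-\lambda t}u(\xi(t),t)\,dt.\tag{10}$$

### 4.1 Reaction time

Fix a smooth function $0\le\zeta_1\le1$, supported in $(-1,1)$ and equal to $1$ on $[-3/4,3/4]$. Put $\zeta(x)=\zeta_1(x/L)$.

**Lemma 4.** For $0<\tau\le L$, $x\in\mathcal I$ and all $t$,

$$\big|u(x,t)-[G_\tau*(\zeta u(t-\tau))](x)\big|\le C\Pi e^{-L^2/(32\tau)}.$$

*Proof.* On the whole line, $(\partial_t-\partial_x^2)(\zeta u)=\zeta''u-2\partial_x(\zeta'u)$. By Duhamel's formula, the difference in the statement is

$$\int_0^\tau\!\!\int\big[G_s(x-x')\zeta''(x')-2G_s'(x-x')\zeta'(x')\big]u(x',t-s)\,dx'\,ds .$$

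On the support of the integrand, $|x-x'|\ge L/2$, and there $G_s+L|G_s'|\le CL^{-1}e^{-L^2/(32s)}$. The integral is thus at most $C\tau L^{-5/2}\Pi e^{-L^2/(32\tau)}$ in modulus. ∎

Taking $\tau=1$ shows that $|u|\le C\Pi$ on $\mathcal I$. Taking $\tau=L$ shows that $|u(0,t)|\le C\Pi e^{-L/32}$ for $t\le L$. For the path $\xi\equiv0$, letting $T\to\infty$ in (10) gives $1/2\le C\Pi(e^{-L/32}+e^{-\sigma L})$. Hence, for large $L$,

$$\log\Pi\ge cL.\tag{11}$$

### 4.2 Weighted random motions

Call a compactly supported complex measure $\nu$ *blind at* $s\ne0$ if

$$\int e^{\sqrt s\,x}\,d\nu=\int e^{-\sqrt s\,x}\,d\nu=0 .$$

Coupling through such a measure would put a transmission zero at $s$, violating the usual non-resonance condition (see Marx et al., 2021). A point mass is never blind. We will make the moving point blind in a weighted average, conditional on everything that happened more than $\tau$ time units earlier.

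For $D\ge1$, a *$(\tau,D)$-adversary* consists of the following data on a probability space with a filtration $(\mathcal F_t)$: an adapted path $\xi$ in $\mathcal I$ satisfying (3), right-continuous adapted complex processes $M,\widetilde M$, measures $\nu,\tilde\nu$ on $\mathcal I$, and a number $\theta\ge0$. We require:

(a) $M_t$ and $e^{\theta t}\widetilde M_t$ are martingales, $\mathbb EM_t=1$, and $\mathbb E|M_t|+\mathbb E|\widetilde M_t|\le De^{\sigma t/2}$.

(b) $\nu$ is blind at $\lambda$, $\tilde\nu$ is blind at $\lambda+\theta$, and $\|\nu\|,\|\tilde\nu\|\le D$.

(c) For $t\ge\tau$ and $\varphi\in C(\mathcal I)$,

$$\mathbb E\big[M_t\,\varphi(\xi(t))\mid\mathcal F_{t-\tau}\big]=\mathbb E\big[M_t\,\nu(\varphi)+\widetilde M_t\,\tilde\nu(\varphi)\mid\mathcal F_{t-\tau}\big].$$

**Lemma 5.** If a $(\tau,D)$-adversary exists with $\tau\le L$, then $\Pi\ge cD^{-2}e^{L^2/(32\tau)}$.

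*Proof.* Run the controller along the random path. By causality, $u(t)$ and $Z(t)$ are $\mathcal F_t$-measurable. Multiply (10) by $M_T$, take expectations, and let $T\to\infty$. By (a),

$$qZ_0=-qB\int_0^\infty e^{-\lambda t}\,\mathbb E[M_t\,u(\xi(t),t)]\,dt.\tag{12}$$

Since $C(\mathcal I)$ is separable, (c) extends to bounded $\mathcal F_{t-\tau}$-measurable random functions $\varphi$. Apply it to $\varphi=G_\tau*(\zeta u(t-\tau))$, which is zero when $t<\tau$. Lemma 4 then gives, for all $t\ge0$,

$$\big|\mathbb E[M_t\,u(\xi(t),t)]-\nu(m(t))-\tilde\nu(\tilde m(t))\big|\le CD^2\Pi\,e^{\sigma t/2}e^{-L^2/(32\tau)},\tag{13}$$

where $m(x,t)=\mathbb E[M_tu(x,t)]$ and $\tilde m(x,t)=\mathbb E[\widetilde M_tu(x,t)]$.

For $t\le T$ we have $m(x,t)=\mathbb E[M_Tu(x,t)]$. So $m$ solves the heat equation, vanishes for $t\le0$, and grows at most like $e^{\sigma t/2}$. Its Laplace transform $\hat m(x)=\int_0^\infty e^{-\lambda t}m(x,t)\,dt$ therefore satisfies $\hat m''=\lambda\hat m$. By (b), $\nu(\hat m)=0$.

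Likewise $e^{\theta t}\tilde m$ solves the heat equation. The Laplace transform of $\tilde m$ at $\lambda$ is thus a combination of $e^{\pm\sqrt{\lambda+\theta}\,x}$, and $\tilde\nu$ annihilates it. Inserting (13) in (12) leaves $1/2\le CD^2\Pi e^{-L^2/(32\tau)}$. ∎

### 4.3 Construction of the motions

**Lemma 6.** If $L\ge C$ and $W>0$, there is a $(\tau,D)$-adversary with $\tau\le C\tau_*$ and $\log D\le C(1+\tau)$.

*Proof.* Let $z=\sqrt\lambda$, with $\operatorname{Re}z>0$. For $b>0$, put $\kappa^b=\frac12(\delta_b+\delta_{-b})$ and

$$\nu_b=\frac{\cosh(zb)\,\delta_0-\kappa^b}{\cosh(zb)-1}.\tag{14}$$

This measure has mass one and is blind at $\lambda$. If $\lambda$ is nonreal and $b=\pi/|\operatorname{Im}z|$, then $\cosh(zb)<0$, and $\nu_b$ is a probability measure.

**Slow motion: $\tau_*\ge1$.** Take

$$b=\min\{W/2,\ 1/|z|\},\qquad\nu=\nu_b,\qquad D=2+\|\nu\|,\qquad h=\max\{1,\ (2/\sigma)\log D\}.$$

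Since $\|\nu\|\le Cb^{-2}$, we have $h\le C\tau_*$.

The path starts at $0$ and lies in $\{-b,0,b\}$ at the times $kh$. If $\xi(kh)=p$, it makes one of the following weighted moves during $[kh,(k+1)h]$:

- It stays at $p$, with weight $1$.
- For some $p'\in\{-b,0,b\}$, it moves linearly to $0$ in time $h/2$ and then linearly to $p'$, with weight $\nu(\{p'\})-\mathbf 1_{p'=p}$.

Every such path obeys $|\xi(t)-\xi(s)|\le2b\min\{1,|t-s|/h\}$, which implies (3).

The weights sum to $1$, and their moduli sum to at most $D$. At time $kh$, draw a move with probability proportional to the modulus of its weight. Let $\mathcal F_t$ record the moves drawn up to time $t$. Let $M_t$ be the product, over these moves, of weight divided by probability. Then $M$ is a martingale with mean one, and $|M_t|\le D^{1+t/h}\le De^{\sigma t/2}$.

From any starting point $p$, the weighted distribution of the endpoint of a move is $\delta_p+(\nu-\delta_p)=\nu$. If the starting point itself has weighted distribution $\nu$, then so does the position at every time during the move, because the moves through $0$ cancel. Indeed, in the first half their position is independent of $p'$, and their weights sum to zero over $p'$. In the second half their position is independent of $p$, and

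$$\sum_p\nu(\{p\})\big(\nu(\{p'\})-\mathbf 1_{p'=p}\big)=0 .$$

For $t\in[kh,(k+1)h)$ with $k\ge2$, moves $k-1$ and $k$ are exactly those drawn in $(t-2h,t]$. So (c) holds with $\tau=2h$, $\widetilde M=0$, $\tilde\nu=0$ and $\theta=0$. Also $\log D\le\sigma h/2$.

**Fast motion: $\tau_*\le1$.** We first find probability measures $\kappa_0,\kappa_1$ on some interval $[-b,b]$, both with atoms at $\pm b$, real weights with $\gamma_0+\gamma_1=1$, and $\theta>0$. They depend only on $\lambda$ and satisfy

$$
\begin{gathered}
\gamma_0\kappa_0+\gamma_1\kappa_1\text{ is blind at }\lambda,\qquad\kappa_1-\kappa_0\text{ is blind at }\lambda+\theta,\\
\theta\,(|\gamma_0|+|\gamma_1|-1)\le\sigma/2 .
\end{gathered}\tag{15}
$$

If $\lambda$ is nonreal, take $b=\pi/|\operatorname{Im}z|$, $\kappa_0=\kappa_1=\nu_b$, $\gamma_0=1$ and $\theta=1$.

If $\lambda$ is real, take $\theta=3\lambda$ and

$$\kappa_0=\delta_0+\frac{\kappa^b-\delta_0}{2(\cosh(zb)+1)},\qquad\kappa_1=\tfrac12(\kappa_0+\kappa^{b/2}).$$

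Both measures are even, and both integrate $\cosh(2zx)$ to $\cosh(zb)$. So their difference is blind at $4\lambda$. The numbers $I_j=\int\cosh(zx)\,d\kappa_j$ satisfy $I_0\le3/2$, while $I_1\to\infty$ as $b\to\infty$. The choice $\gamma_1=-I_0/(I_1-I_0)$ gives the first condition in (15), and the third holds once $b$ is large.

Let $\rho_j$ be the convolution of $\kappa_j$ with the uniform distribution on $[-b,b]$. Convolution preserves blindness, and both $\rho_j$ have densities bounded below on $[-2b,2b]$. Let $Y(s,\cdot):[0,1]\to[-2b,2b]$ be the quantile function of $(1-s)\rho_0+s\rho_1$. The lower bound on the densities makes $Y$ Lipschitz on $[0,1]^2$.

The path is driven by two independent mechanisms. Let $h>0$.

*A fast phase.* Let $\Theta_0,\Theta_1,\dots$ be independent and uniform on $[0,1]$, with $\Theta_k$ revealed at time $kh$. Let $\Theta(t)$ be continuous, start at zero, and have slope $\Theta_k/h$ on $[kh,(k+1)h)$. Put $\eta(t)=2\operatorname{dist}(\Theta(t),\mathbb Z)$. For $t$ in this interval and $k\ge2$, $\Theta(t)$ contains the full summand $\Theta_{k-1}$, which is revealed after time $t-2h$. Conditional on all the other random variables, $\eta(t)$ is therefore uniform on $[0,1]$.

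*A slow label.* At each ring of a Poisson clock of rate $\theta$, draw a label $j\in\{0,1\}$ with probability proportional to $|\gamma_j|$. Multiply $M$, initially $1$, by $\gamma_j$ divided by that probability. Let $J_t$ be the latest label, with $J_t=0$ at all times before the first ring. Put $\widetilde M_t=M_t(J_t-\gamma_1)$.

Let $\mathcal F_t$ record both mechanisms up to time $t$. Then $M$ is a martingale, and $\mathbb E|M_t|=e^{\theta(|\gamma_0|+|\gamma_1|-1)t}\le e^{\sigma t/2}$. A fresh label has weighted mean $\gamma_1$. Hence only the event of no ring in $(s,t]$ contributes to $\mathbb E[\widetilde M_t\mid\mathcal F_s]$, which equals $e^{-\theta(t-s)}\widetilde M_s$. This proves (a) with $D\le C$.

Now set

$$\bar J(t)=\frac1h\int_{t-h}^tJ_s\,ds,\qquad\xi(t)=Y(\bar J(t),\eta(t)).$$

This path lies in $\mathcal I$ if $L\ge8b$. It satisfies $|\xi(t)-\xi(s)|\le C_2\min\{1,|t-s|/h\}$, with $C_2$ depending only on $\lambda$. So (3) holds for

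$$h=(C_2/W)^{1/\alpha}=C_2^{1/\alpha}(e^{\tau_*}-1)\le C\tau_* .$$

Let $\tau=2h$ and $\nu=\gamma_0\rho_0+\gamma_1\rho_1$. Averaging first over $\Theta_{k-1}$ gives

$$\mathbb E[M_t\varphi(\xi(t))\mid\mathcal F_{t-\tau}]=\mathbb E\big[M_t\nu(\varphi)+M_t(\bar J(t)-\gamma_1)(\rho_1-\rho_0)(\varphi)\mid\mathcal F_{t-\tau}\big].$$

For $s\in[t-h,t]$, the two martingale properties give

$$\mathbb E[M_t(J_s-\gamma_1)\mid\mathcal F_{t-\tau}]=\mathbb E[\widetilde M_s\mid\mathcal F_{t-\tau}]=e^{\theta(t-s)}\,\mathbb E[\widetilde M_t\mid\mathcal F_{t-\tau}].$$

Thus (c) holds with $\tilde\nu=\frac{e^{\theta h}-1}{\theta h}(\rho_1-\rho_0)$. Since $h\le C$, (15) gives (b) with $D\le C$. ∎

*Proof of the lower bound in Theorem 3.* For $W=0$, use (11). Otherwise take $\tau$ from Lemma 6, and let $c_2\le1$ be a small constant. If $\tau\le c_2L$, Lemma 5 gives

$$\log\Pi\ge\frac{L^2}{32\tau}-C(1+\tau)\ge\frac{L^2}{64\tau}.$$

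If $\tau>c_2L$, then (11) gives $\log\Pi\ge cc_2L^2/\tau$. In both cases $\log\Pi\ge cL^2/\tau_*$. Together with (11), this yields $\log\Pi\ge c\mathcal H$. Returning to the original variables loses at most $\frac12\log L$, which is absorbed for large $L$. ∎

## 5 A known motion that prevents stabilization

Theorem 3(i) cannot be extended to all measurable paths, even if the path is known beforehand.

**Theorem 7.** Let Assumptions 1 and 2 hold, with $\lambda=\sigma+i\omega$, $\omega>0$, and $\operatorname{Im}\sqrt{\lambda/\varepsilon}>\pi$. There is a measurable $2\pi/\omega$-periodic path, with values in a compact subset of $(-1,1)$, and a constant $c>0$ with the following property. For every pair of locally bounded inputs, the solution of (1) starting at $(0,B)$ satisfies

$$\|(u(t),Z(t))\|\ge ce^{\sigma t}\qquad\text{for all }t\ge0 .$$

*Proof.* Assumption 1 implies $qB\ne0$, so we may rescale $q$ to have $qB=1$. Put $b=\pi/\operatorname{Im}z$ and fix $\ell\in(b,L)$. Let $\mathbb T$ be the time circle of period $2\pi/\omega$ with its normalized measure. Write $\mathcal C=[-\ell,\ell]\times\mathbb T$ and $\mathcal L=\sigma-\partial_t-\partial_x^2$.

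*Distributed couplings.* Let $\mathcal X_0$ be the set of smooth functions $\rho\ge0$ on $\mathbb R\times\mathbb T$, supported in $\mathcal C$, such that $\int\rho\,dx=1$ and

$$\rho\cos\omega t=\mathcal L\Phi\quad\text{for some smooth real }\Phi\text{ supported in }\mathcal C .$$

This set is nonempty. To see this, mollify the probability measure $\nu_b$ of (14) to obtain a density $\rho(x)$ supported in $[-\ell,\ell]$. By blindness,

$$\Phi_0(x)=-\frac1z\int_{-\infty}^x\sinh(z(x-x'))\,\rho(x')\,dx'$$

is supported in $[-\ell,\ell]$. It solves $\lambda\Phi_0-\Phi_0''=\rho$, so $\Phi=\operatorname{Re}(e^{-i\omega t}\Phi_0)$ works.

For any $\rho\in\mathcal X_0$, Duhamel's formula gives $\Phi(t)=\int_0^\infty e^{-\sigma s}G_s*(\mathcal L\Phi)(t+s)\,ds$, whence $|\Phi|\le1/(2\sqrt\sigma)$. For any inputs and $u_0=0$, differentiation of $e^{-\sigma t}\int\Phi u\,dx$ now yields

$$\Big|\int_0^T\!\!\int e^{-\sigma t}\cos(\omega t)\,u\,\rho\,dx\,dt\Big|\le\sqrt{\frac{\ell}{2\sigma}}\;e^{-\sigma T}\|u(T)\|_2.\tag{16}$$

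Let $\mathcal X$ be the weak closure of $\mathcal X_0$ among probability measures on $\mathcal C$. It is compact and metrizable. Its elements have uniform time marginal, so they disintegrate into probability measures $\rho_t(dx)$. Inequality (16) passes to $\mathcal X$, since $u$ is continuous on $[-\ell,\ell]\times[0,T]$ and time slices have measure zero.

*Concentration to a point.* Define

$$\mathcal V(\rho)=\int_{\mathbb T}\operatorname{Var}(\rho_t)\,dt=\int_{\mathcal C}x^2\,d\rho-\int_{\mathbb T}\Big(\int x\,d\rho_t\Big)^2dt .$$

Weak convergence in $\mathcal X$ implies weak $L^2(\mathbb T)$ convergence of the means. So $\mathcal V$ is upper semicontinuous, and by Baire's theorem it has a point of continuity $\rho^*\in\mathcal X$. We claim that $\mathcal V(\rho^*)=0$.

Given $\rho\in\mathcal X_0$, take a smooth cutoff $0\le\chi\le1$ with compact support in $\mathcal O=\{\rho>0,\ \cos\omega t\ne0\}$. Put

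$$a(x,t)=\frac{(\chi\rho)(x,t)}{4\ell}\int(x-x')\,(\chi\rho)(x',t)\,dx'.$$

Then $|a|\le\rho/2$ and $\int a\,dx=0$. For $k\in\omega\mathbb N$, replace $\Phi$ by $\Phi-k^{-1}\sin(kt)\,a\cos\omega t$. The corresponding density is

$$\rho^{(k)}=\rho+a\cos kt-\frac{\sin kt}{k\cos\omega t}\,\mathcal L(a\cos\omega t).$$

Its last term is $O(1/k)$, has zero integral in $x$, and is supported in a fixed compact subset of $\mathcal O$. Thus $\rho^{(k)}\in\mathcal X_0$ for large $k$. Moreover, $\rho^{(k)}\to\rho$ weakly, and

$$\mathcal V(\rho^{(k)})\to\mathcal V(\rho)-\frac12\int_{\mathbb T}\Big(\int xa\,dx\Big)^2dt .$$

As $\chi$ increases to $\mathbf 1_{\mathcal O}$, the integral $\int xa\,dx$ tends to $\operatorname{Var}(\rho_t)/(4\ell)$ for almost every $t$. By Jensen's inequality, every neighborhood of $\rho$ therefore contains an element of $\mathcal X_0$ at which

$$\mathcal V\le\mathcal V(\rho)-\frac{\mathcal V(\rho)^2}{64\ell^2}.$$

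Apply this along a sequence in $\mathcal X_0$ tending to $\rho^*$. Continuity at $\rho^*$ forces $\mathcal V(\rho^*)=0$.

Hence $\rho_t^*=\delta_{\xi(t)}$ almost everywhere, for a measurable periodic path $\xi$ in $[-\ell,\ell]$. Take the real part of (10) with $Z_0=B$, and use (16) for $\rho^*$. This gives

$$1\le e^{-\sigma T}\Big(|q|\,|Z(T)|+\sqrt{\ell/(2\sigma)}\,\|u(T)\|_2\Big)$$

for every $T\ge0$, which proves the theorem. ∎

## 6 Conclusion

The fixed coupling point of Chen et al. (2019a) may be allowed to move with any prescribed modulus of continuity, and its position is needed only in real time. For an exponentially unstable ODE, small diffusivity and Hölder motion, refolding about the measured position attains the optimal log-overshoot up to a constant factor. Nonlinear or dynamic control cannot improve this order. For a nonreal unstable mode and small diffusivity, a measurable motion can prevent stabilization altogether.

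The constants in Theorem 3 are not matched. Its lower bound also covers a single boundary input, whereas the design uses both, so the optimal order for unilateral control remains open. The worst-case order for Lipschitz motions announced in advance is also open, since the proof of Lemma 5 depends on causality.
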